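\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}

\title{How Many Failures Identify a Sparse\\ Accelerated Failure Time Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of Feng, Huang, Jiao and Zhang (2020) for the $\ell_0$-penalized
accelerated failure time (AFT) model rests on a sparse eigenvalue condition. It
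requires at least $2K$ observed failures when $K$ of the $p$ coefficients are
nonzero, and without censoring it is necessary for identification. We study how
far this count can be lowered by using the censored subjects. We consider life
tests in which each group of subjects is followed until a prescribed number of
failures, and we ask that every $K$-sparse vector be determined when the errors
vanish. Using the van Kampen--Flores theorem, we prove that a test with $d<2K$
failures needs $d\ge K$ and at least $(d/e)\{p/(2K)\}^{2K/d-1}$ subjects. If each
group may be designed knowing which subjects failed earlier, but not when, this
bound is attained within a factor $O(K^2)$. For such tests with $p^{\alpha}$
subjects, $0<\alpha\le1$, the least number of failures per nonzero coefficient
tends to $2/(1+\alpha)$ when $K\to\infty$ and $K=p^{o(1)}$. For designs fixed in
advance, we attain the exponent of $p$ up to an absolute constant factor, and the
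bound itself up to an absolute constant when $d=2K-1$. For censoring at fixed
times, we show that the least number of subjects is exactly $4K$ when $p$ is
exponentially large in $K$, and we find the sharp number of failures for support
recovery in a noisy Gaussian model with equal coefficients and rare failures.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The accelerated failure time (AFT) model links the failure time $T_i$ of a
subject to its covariates $\bx_i\in\R^p$ through
\[
\ln(T_i)=\bx_i^T\bbeta^*+\epsilon_i,\qquad i=1,\ldots,n .
\]
Under right censoring at time $C_i$, the record of the subject consists of
$\bx_i$, $Y_i=\ln\min(T_i,C_i)$ and an indicator $\delta_i$ of observed failure.
\citet{stute} proposed to fit the model by least squares with Kaplan--Meier
weights. These weights are positive for the failures and zero for the censored
subjects.

When $p$ is large and $\bbeta^*$ has at most $K$ nonzero entries, this criterion
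has been combined with many penalties. For example, \citet{hmx} used the lasso;
\citet{hm} used the bridge penalty; \citet{hc} used the MCP; and \citet{feng} used
the $\ell_0$ penalty, together with the support detection and root finding
algorithm of \citet{sdar}. The main design condition of \citet{feng}, in its
weakest form, is $\sigma_{(\min,2K)}>0$: every $2K$ columns of the weighted design
matrix are linearly independent. They present it as the weakest condition
possible, because in the linear model it is equivalent to identification.

This condition cannot hold unless $2K$ failures are observed. It is thus a rule of
two events per variable, an exact counterpart of the empirical rules used in
survival analysis \citep{peduzzi}. However, the argument for its necessity is made
without censoring. A censored subject still contributes an inequality, and the
identities of the subjects who fail first depend on $\bbeta^*$. We ask how many
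failures this information can replace.

Several related counts are known. Without censoring, $2K$ equations are necessary
and sufficient to determine all $K$-sparse vectors, while $K+1$ generic equations
determine one given vector (\citealp{de}; \citealp[Chapter 2]{fr}).
\citet{laska} and \citet{fn} used the inequalities supplied by saturated
measurements, with random designs of order $K\ln(p/K)$ rows; \citet{gopi},
\citet{abk} and \citet{mp} recovered supports from signs alone; and
\citet{relu} showed that, without sparsity, $2p$ rows are necessary and sufficient
under censoring at zero. The effect of sparse eigenvalues on computation, which we
do not study, is treated by \citet{as} and \citet{lmw}. We know of no earlier
result on the exchange between exact and censored observations below $2K$.

We determine this exchange for life tests in which groups of subjects are stopped
at prescribed numbers of failures. Up to factors polynomial in $K$, identifying all
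$K$-sparse vectors from $d$ failures, $K\le d<2K$, requires
\[
n\gtrsim p^{\,2K/d-1}
\]
subjects, whatever the design and the estimator. The exponent is attained for every
$d$ if groups may be designed using the identities of earlier failures. With a
design fixed in advance, it is attained for $d=K$ and $d=2K-1$, and up to an
absolute constant factor in between. In particular, for these tests the count $2K$
can be lowered exactly when $n$ exceeds a threshold of order $Kp^{1/(2K-1)}$.

Section \ref{sec:model} defines the tests and relates identification to error
bounds. Section \ref{sec:construct} describes the construction behind our
examples. Section \ref{sec:theory} states the lower bound and the results for fixed
designs, and Section \ref{sec:adaptive} treats adaptive designs. Section
\ref{sec:fixed} turns to censoring at fixed times, with and without noise. Section
\ref{sec:conclusion} concludes, and the proofs are in the Appendix.

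\section{AFT regression with failure censoring}
\label{sec:model}
Throughout, $p\ge 2K\ge2$ and $\Sigma_K=\{\bbeta:\|\bbeta\|_0\le K\}$.

A \emph{fixed test} consists of a design matrix and a partition of the subjects
into groups. Each group is followed until a prescribed positive number of its
members have failed, and its other members are censored at that time. Ties may be
broken in any way. A single group gives Type II censoring \citep{es}, and one
failure per group gives first-failure censoring \citep{bala}.

In an \emph{adaptive test} the groups are enrolled one after another. The size,
covariates and number of failures of a group may depend on which subjects failed
in earlier groups, but not on their failure times. Fixed tests are a special case.
We say that a test has $n$ subjects and $d$ failures if every run enrolls at most
$n$ subjects and records exactly $d$ failures.

Number the subjects in order of enrollment and let $D$ be the set of failures. The
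set $D$ determines, group by group, all the covariates used in the run. Hence the
data are equivalent to $D$ and $\bY_D=(Y_i)_{i\in D}$, and $D$ takes at most
$\binom nd$ values. Let $\bX_D\in\R^{d\times p}$ have rows $\bx_i^T$, $i\in D$, and
let
\[
\cC_D=\{\bbeta:\ \bx_i^T\bbeta\le\bx_l^T\bbeta\ \text{ whenever $i\in D$ and
$l\notin D$ are in the same group}\}.
\]
This is the set of coefficients that can produce $D$ when the errors vanish. The
sets $\cC_D$ are closed polyhedral cones that cover $\R^p$. We say that the test
\emph{identifies} $\Sigma_K$ if
\begin{equation}\label{eq:ident}
\bbeta\mapsto\bX_D\bbeta\ \text{ is one-to-one on }\ \cC_D\cap\Sigma_K\
\text{ for every }D .
\end{equation}
In comparison, $\sigma_{(\min,2K)}>0$ says that this map is one-to-one on all of
$\Sigma_K$. Define
\begin{equation}\label{eq:est}
\widehat\bbeta\in\operatorname*{argmin}_{\bbeta\in\cC_D\cap\Sigma_K}
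\|\bY_D-\bX_D\bbeta\|_2 .
\end{equation}
As the number of iterations grows, the deterministic bound stated in Theorem 1 of
\citet{feng} becomes at most a design constant times the size of the errors. The
next lemma shows that \eqref{eq:ident} is exactly what a bound of this form needs.

\begin{lemma}\label{lem:stable}
If a test identifies $\Sigma_K$, then there is a finite constant $H$, depending
only on the test and $K$, such that the estimator \eqref{eq:est} satisfies
\[
\|\widehat\bbeta-\bbeta^*\|_\infty\le H\|\beps\|_\infty
\quad\text{for all $\bbeta^*\in\Sigma_K$ and all error vectors $\beps$.}
\]
If the test does not identify $\Sigma_K$, then no estimator satisfies such a bound.
\end{lemma}

\section{Construction of the tests}
\label{sec:construct}
Write $[p]=\{1,\ldots,p\}$ and let $e_1,\ldots,e_p$ be the coordinate vectors. Let
$K\le d<2K$, and let
\[
m=2K-d
\]
be the number of failures saved. Let $Z=(j^{t-1})_{t\in[d],\,j\in[p]}$ be the
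Vandermonde matrix, with rows $z_t^T$. Its $d\times d$ submatrices are invertible,
and this has the following quantitative form.

\begin{lemma}\label{lem:flat}
There are a constant $c\in(0,1]$ and a neighborhood $\cN$ of $Z$ with the following
property. If $M\in\cN$, $Mv=0$ and $v\ne0$, then at least $d+1$ entries of $v$
satisfy $|v_j|\ge c\|v\|_\infty$.
\end{lemma}

Our tests have $d$ groups, each stopped at its first failure. Group $t$ is
specified by a finite indexed family $\cG_t$ of vectors in $\R^p$, which we also
regard as linear forms. It has one subject with covariate vector
\begin{equation}\label{eq:design}
\bx=z_t-\eta g\qquad\text{for each }g\in\cG_t ,
\end{equation}
where $\eta>0$. When the errors vanish, the subject who fails is one that
maximizes $g^T\bbeta$ over $\cG_t$. The cones $\cC_D$ therefore do not depend on
$\eta$. Since there are finitely many sets $D$, we can and always do take $\eta$ so
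small that every $\bX_D$ lies in $\cN$. Thus the failure times supply $d$ equations
close to those of $Z$, while the families $\cG_t$ can be chosen freely.

The families need only separate the pairs that these equations confuse. Such pairs
are special. Put $\omega=c/3$, a number that does not depend on the families.

\begin{lemma}\label{lem:pairs}
Let $M\in\cN$, and let $\bbeta\ne\bbeta'$ in $\Sigma_K$ satisfy
$M\bbeta=M\bbeta'$. Then there are disjoint sets $B,P,P'\subset[p]$ with
\[
|B|\le m-1,\quad |P|,|P'|\ge K-m+1,\quad
\supp(\bbeta)\subset B\cup P,\quad \supp(\bbeta')\subset B\cup P',
\]
such that
\begin{equation}\label{eq:lead}
\omega^j|\beta_j|>\sum_{l\in P,\ l>j}\omega^l|\beta_l|\qquad\text{for all }j\in P,
\end{equation}
and the same holds for $\bbeta'$ and $P'$.
\end{lemma}

So a signed sum of terms $\omega^j\beta_j$ that avoids the small set $B$ is
governed by its first nonzero term. This holds although $\bbeta$ was not assumed to
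have entries of comparable size. Geometric weights were used in a similar way by
\citet{mp} for signals of bounded dynamic range.

\section{Theoretical Properties}
\label{sec:theory}
We begin with the lower bound, which makes no assumption on the covariates.

\begin{theorem}\label{th:lower}
Suppose that a fixed or adaptive test with $n$ subjects and $d<2K$ failures
identifies $\Sigma_K$. Then $d\ge K$ and
\[
\binom nd\ge\Big(\frac p{2K}\Big)^{2K-d}.
\qquad\text{Consequently,}\qquad
n\ge\frac de\Big(\frac p{2K}\Big)^{2K/d-1}.
\]
\end{theorem}

Each failure saved multiplies the bound on the number of censoring patterns by
$p/(2K)$. The reason is topological. By the van Kampen--Flores theorem, a convex
cone on whose sparse vectors fewer than $2K$ equations are one-to-one contains at
most $4K$ of the vectors $\pm e_j$. Near each of these vectors the same problem
recurs, with $K$, $d$ and $m$ all reduced by one.

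The next theorem shows that failures can indeed be saved with a design fixed in
advance.

\begin{theorem}\label{th:fixed}
Let $K\le d<2K$ and $m=2K-d$. Each of the following bounds on the number of
subjects is met by a fixed test with $d$ failures that identifies $\Sigma_K$:
\begin{enumerate}[(i)]
\item $n\le 4d\,p^{1/d}$, provided that $m=1$;
\item $n\le 2d\,(5p/m)^{46m/d}$;
\item $n\le d\,(52m)^{2m}\,p^{6m/d}$.
\end{enumerate}
\end{theorem}

In these tests the weighted design has rank less than $2K$, so
$\sigma_{(\min,2K)}=0$ for every data set. Yet by Lemma \ref{lem:stable} every
$K$-sparse vector is estimated with an error proportional to the noise. When $m/d$
is small and $p$ is large, the tests have far fewer subjects than covariates.

\begin{remark}
Since $(2K)^{1/(2K-1)}\le2$, Theorem \ref{th:lower} shows that $2K$ failures are
necessary if $n<Kp^{1/(2K-1)}/6$. By Theorem \ref{th:fixed}(i), they are not
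necessary if $n\ge 8Kp^{1/(2K-1)}$. The threshold is thus known up to an absolute
constant for all $K$ and $p\ge2K$. At the other end, the proof of Theorem
\ref{th:fixed} gives a fixed test with $d=K$ and $n=2p$, which matches Theorem
\ref{th:lower} up to an absolute constant.
\end{remark}

\section{Adaptive tests}
\label{sec:adaptive}
With adaptive groups, the exponent in Theorem \ref{th:lower} is attained for every
$d$. The identities of the failures spell out $m$ indices of the support, by
repeated splitting as in group testing \citep{hwang}. The failure times then
determine the rest.

Give the columns distinct binary labels of length $\ell=\lceil\log_2p\rceil$. The
test builds a string of $m\ell$ bits, read as $m$ labels. Each group appends
$b=\lceil m\ell/d\rceil$ bits, or all remaining bits if fewer are left. Since
$b\le\ell$, a group completes at most one label. The state of the test is a pair
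$(F,Q)$. Here $F$ is the set of columns whose labels have been completed, and $Q$ is
the set of other columns whose labels begin with the incomplete part of the string.
For $Q\subset[p]$ let
\[
N_Q(\bbeta)=\max_{0\le k<K}\Big|\sum_{j\in Q}(j/p)^k\beta_j\Big| .
\]
This is a maximum of $2K$ linear forms. The test is given in Algorithm
\ref{alg:adaptive}.

\begin{algorithm}[ht]
\caption{Adaptive first-failure test}
\label{alg:adaptive}
\begin{algorithmic}[1]
\STATE Set $F=\emptyset$ and $Q=[p]$.
\FOR{$t=1,\ldots,d$}
\IF{$|F|=m$ or $Q=\emptyset$}
\STATE The only candidate state is $(F,Q)$, with score $0$.
\ELSIF{the bits of this group do not complete a label}
\STATE The candidates are $(F,Q')$, where $Q'$ runs over the classes into which
these bits split $Q$. The score is $N_{Q'}(\bbeta)$.
\ELSE
\STATE Let $r\ge0$ bits be left after the label is completed. Let $j$ run over $Q$,
and let $W$ run over the classes into which the first $r$ bits split $[p]$. The
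candidates are $(F\cup\{j\},Q')$ with $Q'=W\setminus(F\cup\{j\})$. The score is
$2|\beta_j|+N_{Q'}(\bbeta)$.
\ENDIF
\STATE Write each score as a maximum of at most $4K$ linear forms in $\bbeta$, and
let $\cG_t$ be the family of all these forms.
\STATE Run the group \eqref{eq:design} until its first failure. Replace $(F,Q)$ by
the candidate to which the failed subject belongs.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:adaptive}
Let $K\le d<2K$. The test in Algorithm \ref{alg:adaptive} has $d$ failures and at
most $16Kd\,p^{2K/d-1}$ subjects, and it identifies $\Sigma_K$.
\end{theorem}

The bounds in Theorems \ref{th:lower} and \ref{th:adaptive} differ by a factor of
at most $32eK^2$. They give the following rule for events per variable.

\begin{corollary}\label{cor:epv}
Let $d_{\rm ad}$ and $d_{\rm fix}$ be the least numbers of failures in an adaptive
and in a fixed test with $n\ge2K$ subjects that identifies $\Sigma_K$. Suppose that
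$K\to\infty$, $\ln K=o(\ln p)$ and $\ln n/\ln p\to\alpha\in[0,1]$. Then
\[
\frac{d_{\rm ad}}K\to\frac2{1+\alpha},\qquad
\frac2{1+\alpha}-o(1)\le\frac{d_{\rm fix}}K\le\frac2{1+\alpha/46}+o(1).
\]
If $K\ln K=o(\ln p)$, then $46$ can be replaced by $6$.
\end{corollary}

In this setting the count $2K$ is asymptotically optimal when $\ln n=o(\ln p)$, and
it can be cut by a constant fraction when $n$ is a power of $p$.

\begin{remark}
It matters that the design does not depend on the failure times. Otherwise, $K$
uncensored subjects with Vandermonde covariates leave finitely many candidates in
$\Sigma_K$, and one more subject, chosen afterwards, separates them.
\end{remark}

\section{Censoring at fixed times}
\label{sec:fixed}
We now let the censoring times be given in advance. This is the situation under
independent censoring after conditioning on the $C_i$.

\subsection{All sparse vectors}
Let $c_i=\ln C_i$ be finite. When the errors vanish, the data are
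\begin{equation}\label{eq:typeI}
\big(\min(\bx_i^T\bbeta,c_i),\ 1\{\bx_i^T\bbeta\le c_i\}\big),\qquad i=1,\ldots,n .
\end{equation}
For $\bbeta$ near zero, only subjects with $c_i\ge0$ can fail. If \eqref{eq:typeI}
determines every $\bbeta\in\Sigma_K$, their rows can have no nonzero null vector in
$\Sigma_{2K}$. So here the condition of \citet{feng} is necessary at $\bbeta=0$.
Large coefficients impose a further cost.

\begin{theorem}\label{th:4K}
Let $p>2K\cdot3^{4K-1}$. The least $n$ for which there are covariates and finite
$c_1,\ldots,c_n$ such that \eqref{eq:typeI} determines every $\bbeta\in\Sigma_K$ is
$4K$.
\end{theorem}

Thus for large $p$, censoring at fixed times exactly doubles the number of subjects
needed in the linear model.

\subsection{A noisy Gaussian model}
When the signal is bounded away from zero, fewer than $2K$ failures can suffice
even with i.i.d.\ observations and a constant noise level. We assume the following.
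\begin{enumerate}[(C1)]
\item The $\bx_i\sim N(0,I_p)$ and $\epsilon_i\sim N(0,\sigma^2)$ are all
independent.
\item The vector $\bbeta^*$ has $K$ nonzero entries, all equal to $\beta_0>0$, and
$R^2=K\beta_0^2/(K\beta_0^2+\sigma^2)\in(0,1)$ is fixed.
\item There is a common censoring time, and the expected number of failures is $d$.
\item $K\to\infty$, $\ln K=o(\ln p)$, $\ln n/\ln p\to\alpha\in(0,\infty)$ and
$d/K\to\theta\in(0,\infty)$.
\end{enumerate}

\begin{theorem}\label{th:gauss}
Assume (C1)--(C4). If $\theta\alpha R^2>1$, then with probability tending to one
the $K$ smallest of the sums $\sum_i\delta_ix_{ij}$, $j\in[p]$, are those with
$j\in\supp(\bbeta^*)$. If $\theta\alpha R^2<1$ and the support is uniformly random,
then every estimator finds the support with probability at most
$\theta\alpha R^2+o(1)$.
\end{theorem}

For instance, with $n=p^{0.8}$ and $R^2=0.8$ the threshold is about $1.56$ failures
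per nonzero coefficient. The converse uses Fano's inequality, as is usual for
support recovery \citep{wainwright,sc}.

\section{Conclusion}
\label{sec:conclusion}
The requirement of $2K$ failures comes from giving censored subjects zero weight. In
tests stopped at prescribed numbers of failures, censored subjects can replace up
to half of these failures, and Theorem \ref{th:lower} gives the least possible
price. The exponent $2K/d-1$ is exact for adaptive tests, and for fixed tests when
$d=K$ or $d=2K-1$.

Some questions remain. For fixed tests with $K<d<2K-1$, we know the exponent only
up to a constant factor. Our examples with $n\ll p$ use many groups, and we do not
know whether a single group can do as well. Finally, the constant $H$ of Lemma
\ref{lem:stable} can be very large for these designs, and we make no claim about
the cost of computing \eqref{eq:est}.

\section*{Appendix}
\appendix

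\section{Proof of Lemma \ref{lem:stable}}
\begin{proof}
We use the theorem of \citet{hoffman}: for a consistent finite system of linear
equations and inequalities, the distance from any point to the solution set is at
most a constant, depending on the system, times the largest violation at that
point. The systems below are homogeneous, hence consistent, and there are finitely
many of them. For $S\subset[p]$ with $|S|=K$, let $\cC_{D,S}$ be the set of vectors
in $\cC_D$ supported in $S$. The sets $\bX_D\cC_{D,S}$ are closed, so the minimum in
\eqref{eq:est} is attained.

Let $\bbeta^*$ and $\widehat\bbeta$ be supported in $S$ and $S'$. The vector
$\bbeta^*$ violates each inequality defining $\cC_D$ by at most
$2\|\beps\|_\infty$. So there is $\widetilde\bbeta\in\cC_{D,S}$ with
$\|\widetilde\bbeta-\bbeta^*\|_\infty\le H_1\|\beps\|_\infty$. By the definition of
$\widehat\bbeta$,
\[
\|\bX_D(\widehat\bbeta-\widetilde\bbeta)\|_2
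\le2\|\bY_D-\bX_D\widetilde\bbeta\|_2\le H_2\|\beps\|_\infty .
\]
Now apply Hoffman's theorem to the system $u\in\cC_{D,S}$, $u'\in\cC_{D,S'}$,
$\bX_Du=\bX_Du'$ at the point $(\widetilde\bbeta,\widehat\bbeta)$. By
\eqref{eq:ident}, every solution has $u=u'$. Hence
$\|\widehat\bbeta-\widetilde\bbeta\|_\infty\le H_3\|\beps\|_\infty$, and the bound
follows.

Conversely, let $\bbeta\ne\bbeta'$ in $\cC_D\cap\Sigma_K$ satisfy
$\bX_D\bbeta=\bX_D\bbeta'$. Take $\epsilon_i=0$ for $i\in D$ and $\epsilon_i=s>0$
otherwise. Then both vectors produce the failure set $D$ and the same $\bY_D$. A
bound of the stated form would give $\|\bbeta-\bbeta'\|_\infty\le2Hs$ for every
$s>0$, which is impossible.
\end{proof}

\section{Proof of Lemmas \ref{lem:flat} and \ref{lem:pairs}}
\begin{proof}[Proof of Lemma \ref{lem:flat}]
Write $M_J$ for the columns of $M$ indexed by $J$. Let $\cN$ be a compact
neighborhood of $Z$ on which $M_J$ is invertible whenever $|J|=d$. Let $\Gamma\ge1$
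bound the $\ell_\infty$ operator norms of all the matrices $M_J^{-1}M_{J^c}$ on
$\cN$, and put $c=1/(2\Gamma)$. Suppose that a set $J$ of size $d$ contains every
$j$ with $|v_j|\ge c\|v\|_\infty$. Since $v_J=-M_J^{-1}M_{J^c}v_{J^c}$, we get
$\|v\|_\infty=\|v_J\|_\infty\le\Gamma c\|v\|_\infty=\|v\|_\infty/2$. This
contradicts $v\ne0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
Let $S,S'$ be the supports of $\bbeta,\bbeta'$, let $v=\bbeta-\bbeta'$, and let
$L=\{j:|v_j|\ge c\|v\|_\infty\}$. Then $L\subset S\cup S'$, and $|L|\ge d+1$ by
Lemma \ref{lem:flat}. Put
\[
P=L\setminus S',\qquad P'=L\setminus S,\qquad
B=(S\cap S')\cup\big((S\cup S')\setminus L\big).
\]
These sets are disjoint, $S\subset B\cup P$ and $S'\subset B\cup P'$. Moreover,
\[
|B|\le|S\cap S'|+|S\cup S'|-(d+1)\le m-1,\qquad |P|,|P'|\ge d+1-K=K-m+1 .
\]
For $j\in P$ we have $\beta_j=v_j$, so
$c\|v\|_\infty\le|\beta_j|\le\|v\|_\infty$. Since $\omega/(1-\omega)\le c/2$, this
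gives \eqref{eq:lead}. The argument for $P'$ is the same.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}
We use the van Kampen--Flores theorem \citep[Theorem 5.1.1]{matousek}: for every
continuous map from the $(K-1)$-dimensional skeleton of a simplex with $2K+1$
vertices into $\R^{2K-2}$, two vertex-disjoint faces have intersecting images. For
$K=1$ the statement is trivial.

\begin{lemma}\label{lem:vkf}
Let $d\le2K-1$, and let $y_1,\ldots,y_{2K+1}\in\R^d$ satisfy $\varphi(y_j)>0$ for
some linear form $\varphi$. Then there are nonzero vectors
$\lambda,\mu\in[0,\infty)^{2K+1}$, with disjoint supports of size at most $K$, such
that $\sum_j\lambda_jy_j=\sum_j\mu_jy_j$.
\end{lemma}
\begin{proof}
The points $y_j/\varphi(y_j)$ lie in an affine space of dimension $d-1\le2K-2$.
Apply the van Kampen--Flores theorem to the affine map that sends the vertices of
the simplex to these points.
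\end{proof}

\begin{lemma}\label{lem:few}
Let $\cC\subset\R^p$ be a closed convex cone, and let $M\in\R^{d\times p}$ with
$d\le2K-1$ be one-to-one on $\cC\cap\Sigma_K$. Then $\cC$ contains at most $4K$ of
the $2p$ vectors $\pm e_j$.
\end{lemma}
\begin{proof}
Let $E$ be the set of these vectors that lie in $\cC$. Since $0\in\cC$, we have
$Mf\ne0$ for $f\in E$. Choose a linear form $\varphi$ that vanishes at none of the
points $Mf$. If $|E|>4K$, then, after replacing $\varphi$ by $-\varphi$ if
necessary, $2K+1$ elements of $E$ have $\varphi(Mf)>0$. No two of them are
opposite, so they involve distinct coordinates. Lemma \ref{lem:vkf} gives two
nonzero nonnegative combinations of them, with disjoint supports of size at most
$K$ and the same image under $M$. Both lie in $\cC\cap\Sigma_K$, a contradiction.
\end{proof}

Call a finite indexed family of pairs $(\cC,M)$ a \emph{$(p,K,d)$-cover} if the
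sets $\cC$ are closed polyhedral cones covering $\R^p$, and each $M$ is a linear
map into $\R^d$ that is one-to-one on the $K$-sparse vectors of its cone.

\begin{lemma}\label{lem:local}
Consider a $(p,K,d)$-cover with $K\ge1$, and let $f=\pm e_j$. If exactly $N$ of its
members have $f\in\cC$, then there is a $(p-1,K-1,d-1)$-cover with $N$ members.
\end{lemma}
\begin{proof}
Identify $\R^{p-1}$ with $\{u:u_j=0\}$. For a member with
$f\in\cC=\{\bbeta:a_r^T\bbeta\le0\text{ for all }r\}$, put
\[
\cC'=\{u\in\R^{p-1}:\ a_r^Tu\le0\text{ for all $r$ with }a_r^Tf=0\}.
\]
We have $Mf\ne0$, because $0$ and $f$ lie in $\cC\cap\Sigma_K$. Let $M'$ be $M$
followed by the quotient map onto $\R^d/\mathrm{span}(Mf)\cong\R^{d-1}$.

The cones $\cC'$ cover $\R^{p-1}$. Indeed, given $u$, one cone $\cC$ of the cover
contains $f+su$ for a sequence of values $s\downarrow0$. This cone is closed, so it
contains $f$, and then $u\in\cC'$.

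Now let $u,u'\in\cC'$ be $(K-1)$-sparse with $M'u=M'u'$. Then $Mu=Mu'+\gamma Mf$
for some real $\gamma$. For small $s>0$, the vectors
\[
f+su\qquad\text{and}\qquad(1+s\gamma)f+su'
\]
lie in $\cC\cap\Sigma_K$ and have the same image under $M$. So they are equal, and
$u=u'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
The pairs $(\cC_D,\bX_D)$ form a $(p,K,d)$-cover with at most $\binom nd$ members.
Finitely many closed cones cover $\mathrm{span}(e_1,\ldots,e_K)$, so one of them
contains a relatively open subset of it. A linear map into $\R^d$ is one-to-one on
this subset, which forces $d\ge K$.

Let $\nu(p,K,d)$ be the least size of a $(p,K,d)$-cover, and let $K\le d<2K$. In
such a cover, count the pairs formed by a member and a vector $\pm e_j$ in its
cone. Lemmas \ref{lem:few} and \ref{lem:local} give
\[
4K\,\nu(p,K,d)\ge2p\,\nu(p-1,K-1,d-1).
\]
Passing from $(K,d)$ to $(K-1,d-1)$ lowers $2K-d$ by one and preserves $d\ge K$. We
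can therefore apply the inequality $m=2K-d$ times. Every cover is nonempty, so
\[
\binom nd\ge\prod_{s=0}^{m-1}\frac{p-s}{2(K-s)}\ge\Big(\frac p{2K}\Big)^m .
\]
The bound on $n$ follows from $\binom nd\le(en/d)^d$.
\end{proof}

\section{Proof of Theorem \ref{th:fixed}}
\begin{proof}
First consider a single group with the $2p$ covariate vectors $\pm e_j$, stopped at
the $d$th failure. For $\bbeta\in\Sigma_K$, at most $K\le d$ of the values
$\pm\beta_j$ are negative. All of these are observed, and they determine $\bbeta$.
If $m>(K+1)/2$, then $m/d>1/3$, and $2p$ is below the bounds in (ii) and (iii). We
may therefore assume that $m\le(K+1)/2$, which always holds in (i).

We use the design \eqref{eq:design} with the families defined below. If
\eqref{eq:ident} fails, then there are $\bbeta\ne\bbeta'$ in $\Sigma_K$ with
$\bX_D\bbeta=\bX_D\bbeta'$ that have a common maximizer in every $\cG_t$. Take
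$B,P,P'$ from Lemma \ref{lem:pairs}. Since $K-m+1\ge m$, we can let $A$ and $A'$ be
the sets of the $m$ smallest elements of $P$ and $P'$. In each case we derive a
contradiction.

\medskip\noindent\textbf{Case (i).}
Let $q=\lceil p^{1/d}\rceil$, and choose maps $h_t:[p]\to[q]$ such that the words
$(h_1(j),\ldots,h_d(j))$ are distinct. For each letter $a\in[q]$ define
\begin{equation}\label{eq:bucket}
s_{t,a}(\bbeta)=\sum_{j:\,h_t(j)=a}\omega^j\beta_j ,
\end{equation}
and let $\cG_t$ consist of the forms $\pm s_{t,a}$. Then $n=2dq\le4dp^{1/d}$. Here
$B$ is empty. By \eqref{eq:lead}, the only letter that maximizes
$|s_{t,a}(\bbeta)|$ is $h_t(\min P)$, and for $\bbeta'$ it is $h_t(\min P')$. Since
$\min P\ne\min P'$, these letters differ for some $t$, a contradiction.

\medskip\noindent\textbf{Case (ii).}
We use a signed version of the cover-free families of one-bit sensing
\citep{gopi,abk}. A \emph{configuration} consists of disjoint sets
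$B,A,A'\subset[p]$ with $|B|\le m-1$ and $|A|=|A'|=m$, together with signs
$\zeta_j$ for $j\in A\cup A'$. There are at most $4^m(ep/m)^{3m}<(5p/m)^{3m}$
configurations. Say that $\xi\in\{0,\pm1\}^p$ \emph{separates} a configuration if
$\xi$ vanishes on $B$, does not vanish identically on $A$ or on $A'$, and its first
nonzero positions $j\in A$ and $j'\in A'$ satisfy
$\xi_j\zeta_j=-\xi_{j'}\zeta_{j'}$.

Let the entries of $\xi$ be independent, symmetric, and nonzero with probability
$1/(m+1)$. Since $1/e\le\{1-1/(m+1)\}^m\le1/2$, a given configuration is separated
with probability at least
\[
\frac1e\cdot\frac12\cdot\frac12\cdot\frac12>\frac1{22}.
\]
Let $k=\lceil66(m/d)\ln(5p/m)\rceil$, so that $(5p/m)^{3m}e^{-dk/22}\le1$. By the
union bound, there are vectors $\xi^{t,r}$, $t\in[d]$, $r\in[k]$, such that every
configuration is separated by one of them. Put
$a_{t,r}=(\xi^{t,r}_j\omega^j)_{j\in[p]}$, and let $\cG_t$ consist of the $2^k$ sums
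$\sum_{r}\pm a_{t,r}$. Since $66\ln2<46$,
\[
n=d2^k\le2d(5p/m)^{46m/d}.
\]
Take the configuration $B,A,A'$ of the pair $\bbeta,\bbeta'$, with the signs of
$\bbeta$ on $A$ and of $\bbeta'$ on $A'$, and let $\xi^{t,r}$ separate it. By
\eqref{eq:lead}, $a_{t,r}^T\bbeta$ and $a_{t,r}^T\bbeta'$ are nonzero and have
opposite signs. So a maximizer in $\cG_t$ for $\bbeta$ and one for $\bbeta'$ attach
opposite signs to $a_{t,r}$, a contradiction.

\medskip\noindent\textbf{Case (iii).}
Let $q=\lceil25mp^{3/d}\rceil$, and let $h_1,\ldots,h_d:[p]\to[q]$ be independent
uniform random maps. Fix a nonempty $U\subset[p]$ with $|U|\le3m$, and reveal the
letters of its elements one by one. If $|h_t(U)|\le|U|-m$, then at least $m$ of them
repeat an earlier letter. This has probability at most
\[
\binom{3m}m\Big(\frac{3m}q\Big)^m\le\Big(\frac{9em}q\Big)^m<p^{-3m/d}.
\]
There are at most $p^{3m}$ such sets $U$. We can thus fix the maps so that every one
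of them satisfies
\begin{equation}\label{eq:expand}
|h_t(U)|>|U|-m\qquad\text{for some }t .
\end{equation}
With $s_{t,a}$ as in \eqref{eq:bucket}, let $\cG_t$ consist of the forms
$\sum_{r=1}^{2m}\pm(2m+1-r)s_{t,a_r}$, where $a_1,\ldots,a_{2m}$ are distinct
letters. Then $n\le d(2q)^{2m}\le d(52m)^{2m}p^{6m/d}$. A maximizer lists $2m$
letters with the largest values of $|s_{t,a}|$, in nonincreasing order.

Fix $t$, and call a letter \emph{clean} if it is not in $h_t(B)$. The list of the
common maximizer contains at least $m$ clean letters. Let $V$ be the set of the
first $m$ of them. By \eqref{eq:lead}, the clean letters in $h_t(P)$ have nonzero
values $|s_{t,a}(\bbeta)|$, and these values strictly decrease as the least element
of $P$ with that letter increases. The other clean letters have value zero. Hence
each clean letter in $h_t(A)$ lies in $V$. The same holds for $A'$. So
$U=B\cup A\cup A'$ satisfies $|h_t(U)|\le|B|+m=|U|-m$ for every $t$, contrary to
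\eqref{eq:expand}.
\end{proof}

\section{Proof of Theorem \ref{th:adaptive} and Corollary \ref{cor:epv}}
\begin{proof}[Proof of Theorem \ref{th:adaptive}]
Each group has at most $2^b\le2(2p)^{m/d}\le4p^{m/d}$ candidates, with at most $4K$
subjects for each. This gives the bound on $n$.

Let $\bbeta\in\cC_D\cap\Sigma_K$ have support $S$. In every group of the run $D$,
the chosen candidate has maximal score at $\bbeta$. By the Vandermonde property,
$N_Q(\bbeta)>0$ if and only if $Q\cap S\ne\emptyset$. We claim that every state of
the run satisfies
\begin{equation}\label{eq:inv}
S\subset F,\qquad\text{or}\qquad F\subset S\ \text{ and }\ Q\cap S\ne\emptyset .
\end{equation}
This holds at the start, and the first alternative persists once it holds. Suppose
that the second holds and that a new state is chosen. If no label is completed,
some class $Q'$ meets $S$. So the chosen class has positive score and meets $S$.

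If a label is completed, let $(j,W)$ be chosen, and take $j^*\in Q\cap S$. If
$\beta_j$ were zero, replacing $j$ by $j^*$ with the same $W$ would raise the first
term of the score by $2|\beta_{j^*}|$ and lower the second by at most
$|\beta_{j^*}|$. This contradicts maximality, so $j\in S$. If
$S\not\subset F\cup\{j\}$, then some class $W$ makes the second term positive, and
so does the chosen one. This proves \eqref{eq:inv}.

Since $db\ge m\ell$, the final state has $|F|=m$ or $Q=\emptyset$. Hence either
$S\subset F$, or $F\subset S$ and $|F|=m$. The same is true, with the same $F$, of
the support $S'$ of any other $\bbeta'\in\cC_D\cap\Sigma_K$. Therefore
$|S\cup S'|\le\max(K,2K-m)=d$. By Lemma \ref{lem:flat},
$\bX_D\bbeta=\bX_D\bbeta'$ implies $\bbeta=\bbeta'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:epv}]
For an identifying test with $d<2K$, Theorem \ref{th:lower} gives
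$(2K/d-1)\ln\{p/(2K)\}\le\ln n$ once $K\ge3$. So $2K/d-1\le\alpha+o(1)$, which
proves the lower bounds. If $\alpha=0$, the upper bounds follow from $2K$ uncensored
subjects with Vandermonde covariates. Otherwise fix $\alpha'\in(0,\alpha)$, and let
$d=\lceil2K/(1+\alpha'/\kappa)\rceil$ with $\kappa=1$, $46$ or $6$. For large $K$ we
have $K\le d<2K$ and $\kappa m/d\le\alpha'$. Theorem \ref{th:adaptive}, Theorem
\ref{th:fixed}(ii) and, when $K\ln K=o(\ln p)$, Theorem \ref{th:fixed}(iii)
respectively give tests with at most $p^{\alpha'+o(1)}\le n$ subjects. Now let
$\alpha'\uparrow\alpha$.
\end{proof}

\section{Proof of Theorem \ref{th:4K}}
\begin{proof}
For sufficiency, take $c_i=0$ and the $4K$ covariate vectors $\pm z_t$, where the
$z_t^T$ are the rows of a $2K\times p$ Vandermonde matrix. The data determine every
$z_t^T\bbeta$, and hence $\bbeta\in\Sigma_K$.

Let $n\le4K-1$. The columns of the design have at most $3^n$ sign patterns in
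$\{-,0,+\}^n$, so $2K+1$ columns share a pattern. Changing the sign of a column does
not affect identification. We may therefore assume that the set $I$ of negative
positions in this pattern has at most $2K-1$ elements. There are nonzero
nonnegative $\bbeta,\bbeta'\in\Sigma_K$, with disjoint supports among these columns,
such that $\bx_i^T\bbeta=\bx_i^T\bbeta'$ for all $i\in I$. This is trivial if $I$ is
empty. Otherwise it follows from Lemma \ref{lem:vkf}, applied to the columns
restricted to $I$, with $\varphi$ equal to minus the sum of the coordinates.

At the zero positions of the pattern, $\bx_i^T\bbeta=\bx_i^T\bbeta'=0$. At the
positive positions both values are positive. So for large $s$ these last subjects
are censored under both $s\bbeta$ and $s\bbeta'$, and the two vectors give the same
data.
\end{proof}

\section{Proof of Theorem \ref{th:gauss}}
\begin{proof}
Let $W_i=\ln(T_i)/(K\beta_0^2+\sigma^2)^{1/2}$ and $u=\bbeta^*/\|\bbeta^*\|_2$. Then
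$W_i\sim N(0,1)$ and
\[
\bx_i\mid W_i\ \sim\ N(RW_iu,\ I_p-R^2uu^T).
\]
Subject $i$ fails if and only if $W_i\le-w$, where $\Phi(-w)=d/n$ and $\Phi$ is the
standard normal distribution function. By (C4), $w\to\infty$ and
$w^2\sim2\ln(n/d)\sim2\alpha\ln p$.

Let $\theta\alpha R^2>1$. The number $N$ of failures satisfies $N/d\to1$ in
probability. Given the $W_i$, the statistic $N^{-1/2}\sum_i\delta_ix_{ij}$ is normal
with variance at most one. Off the support its mean is zero, so with probability
tending to one all these statistics exceed $-(2\ln p)^{1/2}$. On the support its
mean is at most
\[
-Rw(N/K)^{1/2}=-\{(2\theta\alpha R^2+o_P(1))\ln p\}^{1/2},
\]
and the largest of the $K$ deviations from the mean is
$O_P(\sqrt{\ln K})=o_P(\sqrt{\ln p})$. This proves the first claim.

The law of $(Y_i,\delta_i)$ does not depend on the support. So the mutual
information between the support and the data is at most $n$ times the expected
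Kullback--Leibler divergence of the law of $\bx_i$ given $(Y_i,\delta_i)$ from
$N(0,I_p)$. For a failure, this divergence is
$\{R^2W_i^2-R^2-\ln(1-R^2)\}/2$, and $E(W_i^2\mid W_i\le-w)\le w^2+2$. For a
censored subject, the density ratio is at most $1/(1-d/n)$. The censored subjects
therefore contribute at most $-(n-d)\ln(1-d/n)\le d$ in total. Thus the mutual
information is at most
\[
dR^2w^2/2+O(d)=(\theta\alpha R^2+o(1))K\ln p .
\]
Since $\ln\binom pK=(1+o(1))K\ln p$, Fano's inequality gives the second claim.
\end{proof}

\end{document}
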